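\documentclass[11pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[Strong approximation of the spectrum]{Optimal strong Gaussian approximation of the spectrum in the Gaussian $\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We couple the $N$ eigenvalues of the Gaussian $\beta$-ensemble, for any fixed $\beta>0$ and in particular for the GUE, with a logarithmically correlated Gaussian field. After unfolding, the displacement of each eigenvalue, edges included, differs from a regularization of the field by $O(1)$ in expectation. With a slightly coarser regularization, the largest of the $N$ errors is $O(\sqrt{\log N})$ with high probability, and no Gaussian vector achieves a smaller order. This is an analogue for eigenvalues of the Koml\'os--Major--Tusn\'ady theorem. When the series defining the field is cut after $N$ terms, we find the best possible maximal error in the bulk, including the constant. We also prove a Bahadur--Kiefer law: the uniform distance between the displacement field and minus the centered counting function is asymptotic in probability to $\pi^{-1}\sqrt{(2/\beta)\log N\log\log N}$.
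\end{abstract}

\maketitle

\section{Introduction}

In this note we ask how close the whole ordered spectrum of a large random matrix is to a Gaussian vector. For the Gaussian Unitary Ensemble, Gustavsson \cite{gustavsson} showed that a single bulk eigenvalue is asymptotically normal, with a standard deviation of order $\sqrt{\log N}$ mean spacings. This was extended to $\beta$-ensembles in \cite{bmp}. Webb \cite{webb} assembled the displacements of all the eigenvalues into one field, and deduced from Johansson's theorem \cite{johansson} that this field converges, as a generalized function, to a log-correlated Gaussian field. He also asked for estimates strong enough to see its extrema, and for its precise relation to the eigenvalue counting function. The largest displacement, which is of order $\log N$ spacings, has since been determined to leading order in \cite{cflw,blz}. Each of these results is a limit theorem for one kind of functional of the spectrum.

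For the order statistics of an independent sample, much more is known. The theorem of Koml\'os, Major and Tusn\'ady \cite{kmt} and its version for quantiles \cite{cr} put the entire sample on one probability space with a Brownian bridge, with a uniform error of optimal order. The results of Bahadur and Kiefer \cite{bahadur,kiefer} give the exact uniform distance between the quantile process and minus the empirical process.

We prove analogues of both for the Gaussian $\beta$-ensembles with fixed $\beta>0$. Our main result is a single coupling of the eigenvalues with the limiting field of \cite{webb} with the following property: for every $p\geq 1$, each unfolded displacement is within $C\sqrt p$ in $L^p$ of the field smoothed over about $\sqrt p$ spacings. So a given eigenvalue is approximated up to a bounded number of spacings, and all of them at once up to $O(\sqrt{\log N})$ spacings. We show that no Gaussian vector does better than this order. If one resolves the field down to a single spacing, the best possible error in the bulk grows to a multiple of $\sqrt{\log N\log\log N}$. We find the constant: to leading order, the only obstruction is that the eigenvalues are ordered. Finally, we determine the asymptotic uniform distance between the two fields that Webb compares.

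The closest earlier results that we know of are those of Lambert and Paquette \cite{lp1,lp2}. They use the tridiagonal model to approximate the characteristic polynomial by the exponential of a Gaussian analytic function away from the spectrum, and to give a martingale approximation at given points of the bulk. Normal approximation of vectors of smooth linear statistics is studied in \cite{llw}. Our proof uses several known ideas. The Gaussian field arises by linearizing Dyson Brownian motion, as in \cite{spohn}. We follow the dynamics along characteristics, as in \cite{hl,bourgade}. We bound the Stieltjes transform by the loop equation argument of Bourgade, Mody and Pain \cite{bmp}. The new difficulty is that an eigenvalue typically sits further from its classical location than the precision we aim for. Such a loss of logarithms at a fixed index was addressed for GUE gaps by Tao \cite{tao}, using determinantal methods. We deal with it by proving a local law at a point attached to the eigenvalue itself, and by steering the characteristics so that they follow it.

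We begin with the notation, the results, and two facts from the literature. We then explain informally where the different orders of magnitude come from. After this we prove the approximation theorem, and in the last section we prove the other three theorems.

Constants $c,C$ may depend on $\beta$ and on other parameters that have been declared fixed, and their values can differ between occurrences. We write $a\asymp b$ if $ca\leq b\leq Ca$, and $\|\cdot\|_p$ for the norm of $L^p(\Prob)$. ``With high probability'' means with probability tending to one as $N\to\infty$.

\section{Notation, main results, and some results from the literature}

We first define the fields built from the eigenvalues and the Gaussian field they are compared with. We then state our theorems and record the facts from stochastic calculus that the proof needs.

\subsection{The ensemble and its fluctuation field}

\begin{definition}
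Fix $\beta>0$. The Gaussian $\beta$-ensemble is the random vector $\lambda_1<\dots<\lambda_N$ with density proportional to $e^{-H}$, where
\begin{equation}
H(\lambda)=\beta N\sum_{k}\lambda_k^2-\beta\sum_{k<l}\log(\lambda_l-\lambda_k).
\end{equation}
\end{definition}

For $\beta=2$ these are the GUE eigenvalues, normalized as in \cite{webb}.

\begin{definition}
Let $\sigma(x)=\frac2\pi\sqrt{(1-x^2)_+}$ and $G(x)=\int_{-\infty}^x\sigma$. For $j\in[0,N]$ define $\gamma_j=\cos\theta_j$, with $\theta_j\in[0,\pi]$, by $G(\gamma_j)=j/N$. The displacements, the fluctuation field and the centered counting function are
\begin{align}
\delta_j&=NG(\lambda_j)-j, \qquad j=1,\dots,N,\\
D_N(x)&=\delta_j \quad\text{for }x\in(\gamma_{j-1},\gamma_j],\\
h_N(x)&=\#\{k:\lambda_k\leq x\}-NG(x).
\end{align}
\end{definition}

\begin{remark}
The field in \cite{webb} is the linearization of $D_N$, with a slightly different centering. Theorem \ref{th:main} implies that $\max_j|\delta_j|\leq C\log N$ with high probability. By Taylor's formula the two fields then differ by $O(1)$ on compact subsets of $(-1,1)$. Note also that $h_N(\lambda_j)=-\delta_j$, so $D_N$ should be compared with $-h_N$.
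\end{remark}

\subsection{The Gaussian field}

\begin{definition}
Let $(Y_n)_{n\geq1}$ be independent standard Gaussians. For $t>0$ and $\theta\in[0,\pi]$, let
\begin{equation}
X_t(\cos\theta)=\sum_{n=1}^\infty\frac{Y_n}{\sqrt n}e^{-nt}\sin n\theta,\qquad
S_N(\cos\theta)=\sum_{n=1}^N\frac{Y_n}{\sqrt n}\sin n\theta,
\end{equation}
and let $X_\infty=0$. For $p\geq 1$ and $0\leq j\leq N$, let
\begin{equation}
\tau_j(p)=\frac{\sqrt p}{N\sin^2\theta_j}\in(0,\infty].
\end{equation}
\end{definition}

As $t\to0$, $X_t$ tends to the log-correlated field of \cite{webb}. The number $\tau_j(p)$ is roughly the angle occupied by $\sqrt p$ eigenvalues near $\gamma_j$. Summing the series gives
\begin{equation}\label{eq:cov}
\E X_t(\cos\theta)X_{t'}(\cos\omega)=\frac14\log\frac{\sinh^2\frac{t+t'}2+\sin^2\frac{\theta+\omega}2}{\sinh^2\frac{t+t'}2+\sin^2\frac{\theta-\omega}2}\geq0 .
\end{equation}
Since $\frac{d}{d\theta}G(\cos\theta)=-\frac2\pi\sin^2\theta$, we also have
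\begin{equation}\label{eq:edge}
N\sin^3\theta_j\asymp\min(j,N-j).
\end{equation}

\begin{lemma}\label{le:incr}
For $p\geq1$ and $0\leq j,k\leq N$,
\begin{equation}
\E\left(X_{\tau_j(p)}(\gamma_j)-X_{\tau_k(p)}(\gamma_k)\right)^2\leq\log\left(1+\frac{|j-k|}{\sqrt p}\right)+C.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\min(j,N-j)\leq 2(|j-k|+\sqrt p)$. Then \eqref{eq:cov} and \eqref{eq:edge} bound each of the two variances by half of the right side, and the covariance is non-negative. Otherwise $\sin\theta\asymp\sin\theta_j$ for $\theta$ between $\theta_j$ and $\theta_k$. Hence $\tau_j\asymp\tau_k\leq C\sin\theta_j$ and $|\theta_j-\theta_k|\asymp\tau_j|j-k|/\sqrt p$, and the claim follows from \eqref{eq:cov}.
\end{proof}

\subsection{Main results}

Throughout, we write
\begin{equation}
c_\beta=\pi\sqrt{\beta/2}\qquad\text{and}\qquad b_N=\sqrt{\log N\log\log N}.
\end{equation}

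\begin{theorem}\label{th:main}
Let $\beta>0$. There is a constant $C=C(\beta)$, and for each $N$ a coupling of $(\lambda_j)$ and $(Y_n)$, such that for all $1\leq j\leq N$ and all $p\geq1$,
\begin{equation}\label{eq:main}
\left\|c_\beta\delta_j-X_{\tau_j(p)}(\gamma_j)\right\|_p\leq C\sqrt p .
\end{equation}
In particular, for $N\geq3$ and $\alpha>0$,
\begin{equation}\label{eq:sup}
\Prob\left(\max_{1\leq j\leq N}\left|c_\beta\delta_j-X_{\tau_j(\log N)}(\gamma_j)\right|>Ce^{\alpha+1}\sqrt{\log N}\right)\leq N^{-\alpha}.
\end{equation}
\end{theorem}

The order $\sqrt{\log N}$ cannot be improved by changing the coupling, the regularization, or the Gaussian field.

\begin{theorem}\label{th:lower}
Let $\beta>0$. There is a $c>0$ such that the following holds for all large $N$. If $(g_j)_{j=1}^N$ is a Gaussian vector with any mean and covariance, defined on the same space as the eigenvalues, then
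\begin{equation}
\Prob\left(\max_{1\leq j\leq N}|\delta_j-g_j|>c\sqrt{\log N}\right)\geq\frac13 .
\end{equation}
\end{theorem}

With $N$ eigenvalues, it is perhaps most natural to keep $N$ terms of the series. For this choice we can find the optimal constant in the bulk.

\begin{theorem}\label{th:const}
Fix $\beta>0$ and $\kappa\in(0,1/2)$. Given a coupling of $(\lambda_j)$ and $(Y_n)$, let
\begin{equation}
\mathcal E_N=\max_{\kappa N\leq j\leq(1-\kappa)N}|c_\beta\delta_j-S_N(\gamma_j)|.
\end{equation}
For every sequence of couplings and every $\epsilon>0$, one has $\mathcal E_N\geq(\frac12-\epsilon)b_N$ with high probability. There is a sequence of couplings for which $\mathcal E_N/b_N\to\frac12$ in probability.
\end{theorem}

Our last result is the Bahadur--Kiefer law.

\begin{theorem}\label{th:bk}
Fix $\beta>0$ and an interval $I\subset(-1,1]$ of positive length. As $N\to\infty$,
\begin{equation}
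\frac1{b_N}\sup_{x\in I}|D_N(x)+h_N(x)|\to\frac1\pi\sqrt{\frac2\beta}\qquad\text{in probability}.
\end{equation}
\end{theorem}

\begin{remark}
For any set $J$ of at least three indices, \eqref{eq:main} with $p=\log|J|$ bounds the expected maximal error over $J$ by $C\sqrt{\log|J|}$, uniformly in $N$. Any functional that is $1$-Lipschitz for the maximum norm can thus be computed from the Gaussian field up to this error. For example, the maximum of the Gaussian vector in \eqref{eq:sup} is $\log N+O(\log\log N)$, by a union bound and \cite{drz}. So $\max_jc_\beta\delta_j=\log N+O(\sqrt{\log N})$ with high probability.
\end{remark}

\begin{remark}
We expect similar results for Wigner matrices and for other one-cut potentials, but we prove nothing about these models here.
\end{remark}

\subsection{Dyson Brownian motion and a martingale bound}

\begin{proposition}\label{prop:dbm}
Let $\beta>0$ and let $B_1,\dots,B_N$ be independent Brownian motions. For any ordered initial condition, the system
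\begin{equation}\label{eq:dbm}
d\lambda_k=\frac{dB_k}{\sqrt{\beta N}}+\Big(\frac1{2N}\sum_{l\neq k}\frac1{\lambda_k-\lambda_l}-\lambda_k\Big)ds
\end{equation}
has a unique ordered strong solution. The Gaussian $\beta$-ensemble is invariant for it.
\end{proposition}

\begin{remark}
For $\beta\geq1$ see \cite[Section 4.3]{agz}. Existence and uniqueness for all $\beta>0$ are due to C\'epa and L\'epingle \cite{cl}. The drift is $-\nabla H/(2\beta N)$ with $H$ convex, and the solution is the limit of the diffusions obtained from the Moreau--Yosida approximations of $H$, see \cite{cepa}. Each of these preserves its own Gibbs measure, which gives the invariance.
\end{remark}

We also need the growth of the constant in the Burkholder--Davis--Gundy inequality.

\begin{proposition}[\cite{ck}]\label{prop:bdg}
There is an absolute constant $C$ such that $\|M_s\|_q\leq C\sqrt q\,\|\langle M\rangle_s^{1/2}\|_q$ for every continuous martingale $M$ started at zero and every $q\geq2$.
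\end{proposition}

\section{Some heuristic comments about the orders of magnitude}

Nothing in this section is used in the proofs.

\subsection{The approximation}

On an event of probability $e^{-p}$, a smooth count of about $a$ consecutive eigenvalues deviates from its mean by about $\sqrt p$. The Gaussian description linearizes in the relative deviation $\sqrt p/a$, so it should make an error of order $p/a$ on this scale. Summing over dyadic $a\geq\sqrt p$ gives $\sqrt p$. The scales $a<\sqrt p$ contribute only another $\sqrt p$, since the eigenvalues cannot pass each other. This suggests \eqref{eq:main}.

In the coupling, the noise that drives the $k$th particle in \eqref{eq:dbm} also drives the Gaussian field near $\gamma_k$. But $\lambda_j$ can be $\sqrt{p\log N}$ spacings away from $\gamma_j$. On smaller scales, the particles found near $\gamma_j$ are therefore driven by the wrong noise. This is why we observe the spectrum near the current position of $\lambda_j$.

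\subsection{The iterated logarithm}

The Gaussian field does not saturate on small scales. Its increments over $\sqrt{\log N}$ spacings have variance about $\frac12\log\log N$, so somewhere it drops by about $b_N$ over such a distance. Ordered eigenvalues cannot follow this drop, and the best they can do is split the difference. This explains the constant in Theorem \ref{th:const}.

For Theorem \ref{th:bk}, note that $D_N+h_N$ is an increment of the sequence $(\delta_j)$ over a distance equal to the displacement itself. This distance is $(\log N)^{1-o(1)}$ at $N^{1-o(1)}$ places. Only the scales between $\sqrt{\log N}$ and $\log N$ contribute to the largest such increment, and they again carry a variance $\frac12\log\log N$.

\section{Proof of Theorem \ref{th:main}}

The first three parts of the proof concern the ensemble at a fixed time. The fourth one introduces the coupling.

\subsection{The local law at a random point}

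For non-real $z$ let $\zeta(z)=2\sqrt{z^2-1}$, with $\zeta(z)\sim 2z$ at infinity, and let
\begin{equation}
m_N(z)=\frac1N\sum_k\frac1{z-\lambda_k},\qquad m(z)=\int\frac{\sigma(x)dx}{z-x}=2z-\zeta(z).
\end{equation}
With the principal branch of the logarithm, put
\begin{equation}
L(z)=\int\log(z-x)\,dh_N(x),\qquad\text{so that}\quad L'=N(m_N-m).
\end{equation}
For a vector field $v$ on $\{\lambda_1<\dots<\lambda_N\}$, write $\mathcal Dv=\sum_k(v_k\partial_kH-\partial_kv_k)$. The density $e^{-H}$ vanishes on the boundary and has an integrable gradient. So for bounded Lipschitz $v$ and $\varphi$,
\begin{equation}\label{eq:ibp}
\E[\varphi\,\mathcal Dv]=\E\sum_kv_k\partial_k\varphi .
\end{equation}
If $v_k=f(\lambda_k)$, then
\begin{equation}\label{eq:Dv}
\mathcal Dv=2\beta N\sum_k\lambda_kf(\lambda_k)-\frac\beta2\sum_{k,l}\frac{f(\lambda_k)-f(\lambda_l)}{\lambda_k-\lambda_l}+\Big(\frac\beta2-1\Big)\sum_kf'(\lambda_k),
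\end{equation}
where the diagonal terms of the double sum are $f'(\lambda_k)$. For $f(x)=1/(z-x)$ this becomes
\begin{equation}\label{eq:loop}
\mathcal Dv=-\frac{\beta N^2}2P-\Big(\frac\beta2-1\Big)Nm_N',
\end{equation}
where
\begin{equation}\label{eq:P}
P=m_N^2-4zm_N+4=(m_N-m)(m_N-m-2\zeta).
\end{equation}

For constant $\chi$, the next result is a version of the local law of \cite{bmp}. We check that the method allows the spectral parameter to depend on an eigenvalue.

\begin{proposition}\label{prop:local}
Let $\chi:\R\to\C$ be $K$-Lipschitz. Suppose that every value $z$ of $\chi$ satisfies $\im z\geq\eta>0$, $|\zeta(z)|\leq B$ and $\im\zeta(z)\geq B'>0$. Then for all $j$ and all $q\geq1$,
\begin{equation}
\|L'(\chi(\lambda_j))\|_q\leq C_K\frac{B}{B'}\frac{\sqrt q}\eta .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $q$ is an integer. Let $z=\chi(\lambda_j)$, $v_k=1/(z-\lambda_k)$ and $u=m_N-2z$. Then $m_N-m=u+\zeta$ and $P=u^2-\zeta^2$, so $|u|^2\leq|P|+B^2$. As $\im m_N<0$, we have $|u|\geq|\im m_N|+2\im z$. Consequently
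\begin{equation}\label{eq:ward}
|m_N'|\leq\frac1N\sum_k|v_k|^2=\frac{|\im m_N|}{\im z}\leq\frac{|u|}\eta .
\end{equation}
Since $|z^2-1|\geq|z|\im z$, we also have
\begin{equation}\label{eq:mbound}
\eta|m_N|\leq(|u|+2|z|)\im z\leq|u|^2+B^2 .
\end{equation}
The dependence of $z$ on $\lambda_j$ adds the term $\chi'(\lambda_j)v_j^2$ to \eqref{eq:loop}. By \eqref{eq:ward} we still have $|\mathcal Dv+\beta N^2P/2|\leq CN|u|/\eta$. Next,
\[
\partial_kP=\frac{2uv_k^2}N+\ind(k=j)\chi'(\lambda_j)(2um_N'-4m_N).
\]
So \eqref{eq:ward}, \eqref{eq:mbound} and $|v_k|\leq1/\eta$ give $\sum_k|v_k||\partial_kP|\leq C(|P|+B^2)/\eta^2$.

Apply \eqref{eq:ibp} with $\varphi=P^{q-1}\overline P^q$, and put $\varepsilon=\sqrt q/(N\eta)$. We obtain
\[
\E|P|^{2q}\leq C\varepsilon\,\E(|P|+B^2)^{1/2}|P|^{2q-1}+C\varepsilon^2\,\E(|P|+B^2)|P|^{2q-2}.
\]
By H\"older's inequality, $y=\|P\|_{2q}$ satisfies $y^2\leq C\varepsilon y(y+B^2)^{1/2}+C\varepsilon^2(y+B^2)$. Hence $y\leq C\varepsilon(y+B^2)^{1/2}$, and so $y\leq C(\varepsilon B+\varepsilon^2)$.

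If $\varepsilon\leq B$, we use $|u-\zeta|\geq\im\zeta\geq B'$, which gives $|m_N-m|\leq|P|/B'$. If $\varepsilon>B$, we use $|m_N-m|\leq|P|^{1/2}+2B$. In both cases $\|m_N-m\|_{2q}\leq C\varepsilon B/B'$.
\end{proof}

\subsection{Smooth statistics and the edges}

\begin{lemma}\label{le:smooth}
The following bounds hold for all $q\geq1$ and $r>0$.
\begin{itemize}
\item[1.] Let $E\in[-1,1]$. If $f$ is supported in $[E-8r,E+8r]$ and $|f^{(k)}|\leq r^{-k}$ for $0\leq k\leq5$, then
\[
\Big\|\int f\,dh_N\Big\|_q\leq C\sqrt q,\qquad\Big\|\iint\frac{f(x)-f(y)}{x-y}dh_N(x)dh_N(y)\Big\|_q\leq\frac{Cq}r.
\]
\item[2.] $\|\#\{k:|\lambda_k|\geq1+r\}\|_q\leq Cq/(Nr^{3/2})$.
\item[3.] If $\min(|z-1|,|z+1|)\leq Kr$ and $\im z\geq r/K$, then
\[
\|\im L(z)\|_q\leq C_K\big(\sqrt q+q/(Nr^{3/2})\big).
\]
\item[4.] $\|\delta_j\|_q\leq C(\min(j,N+1-j)+\sqrt q)$.
\end{itemize}
\end{lemma}

\begin{proof}
1. Let $\tilde f(x+iy)=\psi(y/r)\sum_{k=0}^4f^{(k)}(x)(iy)^k/k!$, where $\psi$ is smooth, supported in $[-1,1]$, and equal to one near zero. Then $|\bar\partial\tilde f|\leq C|y|^4/r^5$. By the Cauchy--Pompeiu formula, the two quantities to be bounded are $-\frac1\pi\int\bar\partial\tilde f\,L'\,d^2z$ and $-\frac1\pi\int\bar\partial\tilde f\,(L')^2d^2z$. In the upper half plane $\arg\zeta=\frac12(\arg(z-1)+\arg(z+1))$, so
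\[
\frac{|\zeta|}{\im\zeta}\leq C\Big(1+\frac{\operatorname{dist}(\re z,[-1,1])}{\im z}\Big).
\]
Proposition \ref{prop:local} therefore gives $\|L'(x+iy)\|_{2q}\leq C\sqrt q\,r/y^2$ on the support of $\tilde f$. Both bounds follow by integration.

\smallskip

2. Take a bump function $0\leq f\leq1$ on the scale $r$, supported in $[1+r/2,1+4r]$ and equal to one on $[1+r,1+2r]$. Let $v_k=f(\lambda_k)$ and $S=\sum_kv_k$. Since $f$ vanishes on $[-1,1]$ and $2x-m(x)=\zeta(x)$ for $x>1$, formula \eqref{eq:Dv} reads
\[
\mathcal Dv=\beta N\sum_kv_k\zeta(\lambda_k)-\frac\beta2\iint\frac{f(x)-f(y)}{x-y}dh_Ndh_N+\Big(\frac\beta2-1\Big)\int f'dh_N.
\]
The first term is at least $2\beta N\sqrt r\,S$, and by part 1 the others have $L^q$ norm at most $Cq/r$. For an integer $q\geq2$, use \eqref{eq:ibp} with $\varphi=S^{q-1}$. Here $|\sum_kv_k\partial_k\varphi|\leq CqS^{q-1}/r$, so
\[
N\sqrt r\,\|S\|_q^q\leq\frac{Cq}r\|S\|_q^{q-1}.
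\]
Sum the resulting bound over $r,2r,4r,\dots$. The left edge is symmetric.

\smallskip

3. By symmetry we may assume that $|z-1|\leq Kr$. We have $\im L(z)=\int f\,dh_N$ with $f(x)=\arg(z-x)$. For $x\leq1+2r$ and $0\leq k\leq5$,
\[
|f^{(k)}(x)|\leq C_K\,r\,(r+|x-1|)^{-k-1}.
\]
Use a dyadic partition of unity around the point $1$. It splits $f$ into a piece that is supported in $[1+r,\infty)$ and bounded by $\pi$, and pieces $C2^{-n}f_n$, $n\geq0$, where $f_n$ is as in part 1 on the scale $2^nr$. Now apply parts 1 and 2.

\smallskip

4. By symmetry we may assume that $j\leq(N+1)/2$. Clearly $\delta_j\geq-j$. For $0<y\leq N$, let $0\leq f\leq1$ be a bump function on the scale $1+\gamma_y$, supported in $[-1,\gamma_y]$, with $N\int f\sigma\geq cy$. If $NG(\lambda_j)>y$, then $\int f\,dh_N\leq j-cy$. For $y\geq2j/c$, part 1 shows that this has probability at most $Ce^{-c'y^2}$.
\end{proof}

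\subsection{The configuration around a given eigenvalue}

For the rest of this section we fix $j$ and $p$, and write
\begin{equation}
\ell=\sqrt p,\qquad\vartheta=\sin\theta_j,\qquad\tau=\tau_j(p)=\frac{\ell}{N\vartheta^2}.
\end{equation}
Constants do not depend on $N$, $j$ or $p$. For a random variable $V$ and a number $a$, we write $V\preceq a$ if
\[
\|V\|_{Kp}\leq C_Ka\qquad\text{for every }K\geq1 .
\]
By the inequalities of H\"older and Minkowski, such bounds can be multiplied, summed and integrated. By Proposition \ref{prop:bdg}, $\langle M\rangle\preceq a^2$ implies $M\preceq\ell a$. We will show that $c_\beta\delta_j-X_\tau(\gamma_j)\preceq\ell$.

If $\tau>\vartheta$, then $X_\tau(\gamma_j)$ has bounded variance by \eqref{eq:cov}, and $\delta_j\preceq\ell$ by \eqref{eq:edge} and part 4 of Lemma \ref{le:smooth}. So we assume from now on that $\tau\leq\vartheta$. Let $R\geq1$ be the power of two for which $T=R\tau\in(\vartheta/2,\vartheta]$. Then $\ell R\asymp N\vartheta^3$.

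We use the coordinates $z=\cosh w$, $w=t+i\theta$, in which $\zeta=2\sinh w$ and $m=2e^{-w}$. Let
\begin{gather*}
\Lambda(w)=L(\cosh w),\qquad F(\theta)=NG(\cos\theta),\\
\Theta=[\theta_j-\vartheta/4,\theta_j+\vartheta/4],\qquad\Theta'=[\theta_j-\vartheta/2,\theta_j+\vartheta/2].
\end{gather*}
For $\theta\in\Theta'$ and $0<t\leq2\vartheta$ we have
\begin{equation}\label{eq:geom}
|\zeta|\asymp\im\zeta\asymp\vartheta,\qquad\im z\asymp t\vartheta,\qquad-F'(\theta)\asymp\frac\ell\tau,\qquad|F''(\theta)|\leq\frac{C\ell}{\tau\vartheta}.
\end{equation}
Let $\xi$ be the point of $\Theta$ for which $\cos\xi$ is closest to $\lambda_j$, and set
\[
\tilde\delta=F(\xi)-j,\qquad d(w)=\frac{t+|\theta-\xi|}\tau .
\]
Our estimates will be expressed through the random variable
\begin{equation}\label{eq:psi}
\Psi=1+\sup_{\theta\in\Theta}\frac{|\im\Lambda(T+i\theta)|}\ell+\sup_{\tau\leq t\leq T,\ \theta\in\Theta}\frac{t|\Lambda'(w)|+t^2|\Lambda''(w)|}{\ell\,d(w)^{1/10}}.
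\end{equation}

\begin{lemma}\label{le:psi}
$\Psi\preceq1$.
\end{lemma}

\begin{proof}
Part 3 of Lemma \ref{le:smooth} with $r=\vartheta^2$ gives $\im\Lambda(T+i\theta_j)\preceq\ell$, because $N\vartheta^3\geq\ell$. Proposition \ref{prop:local} and \eqref{eq:geom} give $\int_\Theta|\Lambda'(T+i\theta)|d\theta\preceq\ell$. This bounds the first supremum.

For the second one, let $q=Kp$ with $K\geq30$, and consider
\[
\mathcal I=\int_{\tau/2}^{2\vartheta}\int_{\Theta'}|t\Lambda'(t+i\theta)|^q\frac{\tau\,d\theta\,dt}{(t+|\theta-\xi|)^3}.
\]
Substitute $\theta=\xi+y$. For fixed $t$ and $y$, let $\theta'$ be the point of $\Theta'$ closest to $\xi+y$. As a function of $\lambda_j$, $\theta'$ is $(C/\vartheta)$-Lipschitz, so $\cosh(t+i\theta')$ is $C$-Lipschitz. Proposition \ref{prop:local} and \eqref{eq:geom} give $\|t\Lambda'(t+i\theta')\|_q\leq C\sqrt q$. The weight in $\mathcal I$ has integral at most $2$, so $\E\mathcal I\leq2(C\sqrt q)^q$.

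For $w$ as in \eqref{eq:psi}, the disk of radius $t/4$ around $w$ lies in the domain of integration, and the weight gives it mass at least $c\,d(w)^{-3}$. Cauchy's estimates, in their area form, then yield
\[
t|\Lambda'(w)|+t^2|\Lambda''(w)|\leq C\,\mathcal I^{1/q}d(w)^{3/q}.
\]
Since $3/q\leq1/10$ and $d(w)\geq1$, the lemma follows.
\end{proof}

The next lemma is deterministic. For $x\in(\gamma_{k-1},\gamma_k]$ we write $\lambda(x)=\lambda_k$.

\begin{lemma}\label{le:det}
There is a constant $C_0$ for which the following hold.
\begin{itemize}
\item[1.] Suppose that $R\geq C_0\Psi^2$. Then $\tilde\delta=\delta_j$. Moreover, if $|\omega-\theta_j|\leq\vartheta/8$, then $\lambda(\cos\omega)=\cos\phi(\omega)$ for some $\phi(\omega)\in\Theta$, and
\begin{equation}\label{eq:shift}
|\phi(\omega)-\omega-(\xi-\theta_j)|\leq C\tau\Psi^2\Big(1+\frac{|\omega-\theta_j|}\tau\Big)^{1/5}.
\end{equation}
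\item[2.] In all cases $|\xi-\theta_j|\leq C\tau\Psi^2R^{1/5}$, and for $\tau\leq t\leq T$ and $\theta\in\Theta$,
\begin{equation}\label{eq:track}
|\im\Lambda(w)-\pi\tilde\delta|\leq C\ell\Psi^2d(w)^{1/5}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Join $w$ to $\tau+i\xi$ by three segments: increase the real part to $\max(t,|\theta-\xi|)\leq T$, move the imaginary part to $\xi$, and decrease the real part to $\tau$. Integrating the bound on $\Lambda'$ from \eqref{eq:psi} gives
\begin{equation}\label{eq:path}
|\Lambda(w)-\Lambda(\tau+i\xi)|\leq C\ell\Psi\,d(w)^{1/10}(1+\log d(w))\leq C\ell\Psi\,d(w)^{1/5}.
\end{equation}

We next compare $\Lambda$ with $h_N$, using a form of Pleijel's inequality. Let $\theta\in\Theta$, $x=\cos\theta$, $z=\cosh(\tau+i\theta)$ and $\eta=\im z$, so that $|z-x|\leq C\eta$. For every real $y$,
\[
\Big|\arg(z-y)-\pi\ind(y>x)-\im\frac{z-x}{z-y}\Big|\leq\frac{C\eta^2}{|z-y|^2}.
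\]
If $|z-y|\geq2|z-x|$, this is Taylor's formula for $\log(1-\frac{z-x}{z-y})$. Otherwise all terms on the left are bounded. Integrating against $dh_N(y)$, we find that
\begin{align}\label{eq:pleijel}
\notag|\im\Lambda(\tau+i\theta)+\pi h_N(\cos\theta)|&\leq C\eta|L'(z)|+CN\eta|\im m(z)|\\
&\leq C\ell\Psi\,d(\tau+i\theta)^{1/10}.
\end{align}
From \eqref{eq:path}, \eqref{eq:pleijel} and the first supremum in \eqref{eq:psi}, we get for $\theta\in\Theta$
\begin{align}
\label{eq:hincr}|h_N(\cos\theta)-h_N(\cos\xi)|&\leq C\ell\Psi(1+|\theta-\xi|/\tau)^{1/5},\\
\label{eq:hsize}|h_N(\cos\theta)|&\leq C\ell\Psi R^{1/5}.
\end{align}

1. At the two endpoints of $\Theta$, $F$ differs from $F(\omega)$ by at least $c\ell R$. If $C_0$ is large, this exceeds the bound \eqref{eq:hsize}. Hence the eigenvalue with label $\lceil F(\omega)\rceil$, which is $\lambda(\cos\omega)$, lies in $\cos\Theta$. Taking $\omega=\theta_j$ gives $\lambda_j=\cos\xi$. With $\phi=\phi(\omega)$, we therefore have
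\[
F(\xi)-F(\theta_j)=\delta_j=-h_N(\cos\xi),\qquad|F(\phi)-F(\omega)+h_N(\cos\phi)|\leq1 .
\]
Let $e=\xi-\theta_j$ and $r=1+|\omega-\theta_j|/\tau\leq2R$. By \eqref{eq:geom} and \eqref{eq:hsize}, $|e|\leq C\tau\Psi R^{1/5}$. The bound on $F''$ then gives
\[
|F(\omega+e)-F(\omega)-F(\xi)+F(\theta_j)|\leq C\ell\Psi\,rR^{-4/5}\leq C\ell\Psi r^{1/5}.
\]
Put $y=|\phi-\omega-e|/\tau$, and note that $1+|\phi-\xi|/\tau\leq r+y$. The last two displays and \eqref{eq:hincr} show that
\[
\ell y\leq C|F(\phi)-F(\omega+e)|\leq C\ell\Psi(r+y)^{1/5}.
\]
Treating the cases $y\leq r$ and $y>r$ separately, we obtain \eqref{eq:shift}.

2. By \eqref{eq:path} and \eqref{eq:pleijel}, the bound \eqref{eq:track} holds with $-h_N(\cos\xi)$ in place of $\tilde\delta$. If $R\geq C_0\Psi^2$, these two numbers are equal. If not, both are $O(\ell\Psi^2)$, by \eqref{eq:hsize} and $|\tilde\delta|\leq C\ell R$. Finally, \eqref{eq:track} at $t=T$ gives $|\tilde\delta|\leq C\ell\Psi^2R^{1/5}$, which is the bound on $\xi-\theta_j$.
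\end{proof}

\subsection{The coupling}

Let $W$ be white noise on $[-1,1]\times(-\infty,0]$ with intensity $\sigma(x)dx\,ds$. Let $U_n$ be the Chebyshev polynomials of the second kind, which are orthonormal in $L^2(\sigma)$. Then
\begin{equation}
Y_n=\sqrt{2n}\iint e^{ns}U_{n-1}(x)W(dx\,ds),\qquad n\geq1,
\end{equation}
are independent standard Gaussians, and $dB_k=\sqrt N\,W((\gamma_{k-1},\gamma_k]\times ds)$ defines independent Brownian motions. Run \eqref{eq:dbm} with these on the time interval $[-1,0]$, starting from a Gaussian $\beta$-ensemble independent of $W$. The eigenvalues in Theorem \ref{th:main} are the positions at time $0$. This construction does not involve $j$ or $p$.

The generating function $(\cosh w-x)^{-1}=2\sum_{n\geq1}U_{n-1}(x)e^{-nw}$ shows that
\begin{equation}\label{eq:Gamma}
\sqrt{\frac2\beta}X_\tau(\gamma_j)=\im\Gamma,\qquad\Gamma=-\frac1{\sqrt\beta}\iint\frac{W(dx\,ds)}{\cosh(\tau-s+i\theta_j)-x}.
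\end{equation}

From now on $t$ and $s$ are related by $t=\tau-s$, so $t$ decreases to $\tau$ as time increases to $0$. For $t\in[\tau,T]$, a superscript $t$ means that a quantity is computed from the configuration at time $s$. By stationarity, $\Psi^t\preceq1$ uniformly in $t$.

For fixed $z$, the drift of $L(z)$ under \eqref{eq:dbm} is $\mathcal Dv/(2\beta N)$ with $v_k=1/(z-\lambda_k)$. By \eqref{eq:loop} and \eqref{eq:P} it equals $\frac12\zeta L'+\mathcal R$, where
\begin{equation}\label{eq:R}
\mathcal R(z)=-\frac{L'(z)^2}{4N}-\frac14\Big(1-\frac2\beta\Big)m_N'(z).
\end{equation}
Now $\frac12\zeta L'=\Lambda'$, so this term cancels along the curve $z=\cosh(t+i\theta)$. It\^o's formula gives
\begin{equation}\label{eq:ito}
d\Lambda^t(t+i\theta)=-\frac1{\sqrt\beta}\int\frac{W(dx\,ds)}{\cosh(t+i\theta)-\lambda^t(x)}+\mathcal R^t(\cosh(t+i\theta))\,ds.
\end{equation}

We use \eqref{eq:ito} in stages, and reset $\theta$ to the current value of $\xi$ whenever $t$ has been halved. For $\rho\in\{1,2,4,\dots,R\}$ let
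\[
\mathcal Y_\rho=\Lambda^{\rho\tau}(\rho\tau+i\xi^{\rho\tau}).
\]
For $\rho\geq2$, let $\Gamma_\rho$ be the part of the integral $\Gamma$ that comes from $\rho\tau/2\leq t\leq\rho\tau$.

\begin{lemma}\label{le:stage}
Uniformly in $\rho\in\{2,4,\dots,R\}$,
\begin{equation}
\mathcal Y_{\rho/2}-\mathcal Y_\rho-\Gamma_\rho\preceq\ell\left(\rho^{-2/5}+(\rho/R)^{1/4}\right).
\end{equation}
\end{lemma}

\begin{proof}
Throughout, $\rho\tau/2\leq t\leq\rho\tau$. The angle $\theta^*=\xi^{\rho\tau}$ is known at the beginning of this time interval, so we may use it in \eqref{eq:ito}. Write $z=\cosh(t+i\theta^*)$ and
\[
\Delta^t=\frac{|\xi^t-\theta^*|}\tau,\qquad A(x)=\frac1{z-\lambda^t(x)},\qquad A_0(x)=\frac1{\cosh(t+i\theta_j)-x}.
\]
We denote the norm and inner product of $L^2(\sigma)$ by $|\cdot|_\sigma$ and $(\cdot,\cdot)_\sigma$.

We have $|m'(z)|\leq C/\vartheta$, $|L'|\leq C|\Lambda'|/\vartheta$ and $|L''|\leq C\vartheta^{-2}(|\Lambda''|+|\Lambda'|/t)$. Since $N\vartheta^2=\ell/\tau$, it follows from \eqref{eq:psi} and \eqref{eq:R} that
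\begin{equation}\label{eq:drift}
|\mathcal R^t(z)|\leq\frac C\vartheta+\frac{C\ell}{\rho t}(\Psi^t)^2(\rho+\Delta^t)^{1/5}.
\end{equation}
Also $|A|_\sigma^2=-\im m_N(z)/\im z$. The corresponding ratio for $m$ equals $2e^{-t}/\sinh t$ whatever the angle is, so it equals $|A_0|_\sigma^2$. Therefore
\begin{equation}\label{eq:norms}
|A_0|_\sigma^2\leq\frac2t,\qquad\left||A|_\sigma^2-|A_0|_\sigma^2\right|\leq\frac{|L'(z)|}{N\im z}\leq\frac C{\rho t}\Psi^t(\rho+\Delta^t)^{1/10}.
\end{equation}

\smallskip

\emph{The motion of the eigenvalue.} We claim that
\begin{equation}\label{eq:move}
\Delta^t\preceq\rho^{1/5}.
\end{equation}
Let $q=Kp$ with $K\geq5$, and let $y=\sup_t\|\Delta^t\|_q$. This is finite because $\Delta^t\leq R$. By H\"older's inequality and Lemma \ref{le:psi},
\[
\|(\Psi^t)^2(\rho+\Delta^t)^{1/5}\|_q\leq C_K(\rho+y)^{1/5}.
\]
Combining \eqref{eq:ito}, \eqref{eq:drift}, \eqref{eq:norms} and Proposition \ref{prop:bdg}, we get
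\[
\|\Lambda^t(t+i\theta^*)-\mathcal Y_\rho\|_q\leq C_K\ell(\rho+y)^{1/5}.
\]
By \eqref{eq:track}, used at both times, the same bound holds for $\|\tilde\delta^t-\tilde\delta^{\rho\tau}\|_q$. But $|\tilde\delta^t-\tilde\delta^{\rho\tau}|\asymp\ell\Delta^t$ by \eqref{eq:geom}. So $y\leq C_K(\rho+y)^{1/5}$, which proves \eqref{eq:move}.

It follows that the drift in \eqref{eq:ito}, integrated over the stage, is $\preceq\rho/R+\ell\rho^{-4/5}$. At the end of the stage, when $t=\rho\tau/2$, resetting the angle costs
\[
|\mathcal Y_{\rho/2}-\Lambda^t(t+i\theta^*)|\leq C\ell\Psi^t\frac{\Delta^t}\rho(\rho+\Delta^t)^{1/10}\preceq\ell\rho^{-7/10}.
\]

\smallskip

\emph{The stochastic integrals.} The martingale in \eqref{eq:ito} differs from $\Gamma_\rho$ by $-\beta^{-1/2}\iint(A-A_0)\,W(dx\,ds)$. By Proposition \ref{prop:bdg}, the lemma follows once we show that
\begin{equation}\label{eq:kernel}
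t\,|A-A_0|_\sigma^2\preceq\rho^{-4/5}+(\rho/R)^{1/2}.
\end{equation}
By \eqref{eq:norms} and \eqref{eq:move}, $t|A-A_0|_\sigma^2\preceq1$. The indicator of the event $R<C_0(\Psi^t)^2$ is at most $C_0(\Psi^t)^2/\rho$, so this event contributes $\preceq1/\rho$. We may thus assume that part 1 of Lemma \ref{le:det} applies. Write
\begin{equation}\label{eq:polar}
|A-A_0|_\sigma^2=|A|_\sigma^2-|A_0|_\sigma^2-2\re(A-A_0,A_0)_\sigma .
\end{equation}
The difference of the first two terms on the right is $\preceq\rho^{-9/10}/t$ by \eqref{eq:norms}. In the inner product we put $x=\cos\omega$ and use
\begin{equation}\label{eq:factor}
\cosh(t+i\theta)-\cos\omega=2\sinh\frac{t+i(\theta+\omega)}2\sinh\frac{t+i(\theta-\omega)}2 .
\end{equation}
The first $\sinh$ has modulus at least $\sin\frac{\theta+\omega}2\geq\frac12(\sin\theta+\sin\omega)$. The second has modulus $\asymp t+|\theta-\omega|$. In particular,
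\begin{equation}\label{eq:A0}
|A_0(x)|^2\sigma(x)dx\leq\frac{C\,d\omega}{t^2+(\omega-\theta_j)^2}.
\end{equation}
By Cauchy--Schwarz, the region $|\omega-\theta_j|>\vartheta/8$ contributes at most
\[
C\vartheta^{-1/2}|A-A_0|_\sigma\preceq t^{-1}(\rho/R)^{1/2}
\]
to the inner product. For $|\omega-\theta_j|\leq\vartheta/8$, we compare the factors in \eqref{eq:factor} at $(\theta^*,\phi^t(\omega))$ and at $(\theta_j,\omega)$. This gives
\[
\Big|\frac{A(x)}{A_0(x)}-1\Big|\leq C\frac{|\theta^*-\theta_j|}\vartheta+C\frac{|\phi^t(\omega)-\omega-(\theta^*-\theta_j)|}t .
\]
By Lemma \ref{le:det} and \eqref{eq:move}, the right side is
\[
\preceq R^{-4/5}+\rho^{-1}\left(\rho+|\omega-\theta_j|/\tau\right)^{1/5}.
\]
Integrating against \eqref{eq:A0}, we see that this region contributes $\preceq\rho^{-4/5}/t$. Together with \eqref{eq:polar}, this proves \eqref{eq:kernel}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

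The bounds of Lemma \ref{le:stage} form two geometric series in $\rho$, so
\[
\mathcal Y_1-\mathcal Y_R-\sum_{\rho\geq2}\Gamma_\rho\preceq\ell .
\]
By \eqref{eq:psi} we have $\im\mathcal Y_R\preceq\ell$. The variable $\im(\Gamma-\sum_\rho\Gamma_\rho)$ has the law of $\sqrt{2/\beta}\,X_T(\gamma_j)$. Its variance is bounded by \eqref{eq:cov}, so it is $\preceq\ell$ as well. By \eqref{eq:track} at time zero, $\im\mathcal Y_1-\pi\tilde\delta\preceq\ell$.

It remains to replace $\tilde\delta$ by $\delta_j$. We know that $|\tilde\delta|\leq C\ell R$, and part 4 of Lemma \ref{le:smooth} gives $\delta_j\preceq\ell R$. The two agree when $R\geq C_0\Psi^2$, so
\[
|\delta_j-\tilde\delta|\leq(|\delta_j|+|\tilde\delta|)\frac{C_0\Psi^2}R\preceq\ell .
\]
In view of \eqref{eq:Gamma}, we have shown that $\pi\delta_j-\sqrt{2/\beta}\,X_\tau(\gamma_j)\preceq\ell$, which implies \eqref{eq:main}. Markov's inequality with $p=\log N$ and a union bound give \eqref{eq:sup}. \qed

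\section{Proofs of Theorems \ref{th:lower}, \ref{th:const} and \ref{th:bk}}

In this section $\ell=\sqrt{\log N}$. By \eqref{eq:cov}, the Gaussian variables in \eqref{eq:sup} have variance at most $\frac12\log N+C$. So with high probability
\begin{equation}\label{eq:rigid}
\max_j|\delta_j|\leq C\log N.
\end{equation}

\subsection{Proof of Theorem \ref{th:lower}}

We first show that the spectrum is strongly stretched somewhere. A Gaussian vector that imitates this must, by symmetry, also violate the ordering.

Fix a small $\epsilon>0$, and let $a=\epsilon\ell$ and $\eta=a/N$. Consider the multiples $E$ of $N^{-1/2}$ in $[-1/2,1/2]$. Call such a point sparse if $[E-\eta,E+\eta]$ contains at most $a/4$ eigenvalues. Let $\mathcal A$ be the event that none of them is sparse.

\begin{lemma}\label{le:sparse}
$\Prob(\mathcal A)\leq C\epsilon^2+o(1)$, where $C$ does not depend on $\epsilon$.
\end{lemma}

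\begin{proof}
Fix a smooth $\psi$, supported in $[-2,2]$, with $\psi'>-1$ and $\psi(\pm\frac1{10})=\pm\frac9{10}$. For each $E$ let $f(x)=\eta\psi((x-E)/\eta)$, and let $\Phi_E$ be the bijection that replaces each $\lambda_k$ by $\lambda_k+v_k$, where $v_k=f(\lambda_k)$. For any event $\mathcal B$, we have $\Prob(\Phi_E\mathcal B)=\E\,\ind_{\mathcal B}e^{\mathcal J_E}$, where
\[
\mathcal J_E=H(\lambda)-H(\Phi_E\lambda)+\sum_k\log(1+f'(\lambda_k)).
\]
Taylor's formula for the logarithm gives
\[
\mathcal J_E\geq-\mathcal Dv-C\sum_{k,l}\Big(\frac{v_k-v_l}{\lambda_k-\lambda_l}\Big)^2-\beta N\sum_kv_k^2 .
\]
With $z=E+i\eta$, we have $|f(x)-f(y)|/|x-y|\leq C\eta^2/(|z-x||z-y|)$. So the last two terms are bounded in absolute value by $C(1+a|\im m_N(z)|)^2$. Since $\E\mathcal Dv=0$, Proposition \ref{prop:local} gives $\E\mathcal J_E\geq-C(1+a^2)$. The positive part of $\mathcal J_E$ has expectation at most $\E e^{\mathcal J_E}=1$. By Markov's inequality,
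\[
\Prob(\mathcal J_E<-\tfrac14\log N)\leq C\epsilon^2+o(1).
\]

Let $\mathcal B_E$ be the event that $[E-\eta/10,E+\eta/10]$ contains at most $a/4$ eigenvalues. Part 1 of Lemma \ref{le:smooth}, applied to a bump function supported in $[E-\eta/8,E+\eta/8]$, shows that $\Prob(\mathcal B_E)\to1$ uniformly in $E$. For configurations in $\Phi_E(\mathcal A\cap\mathcal B_E)$, the point $E$ is the only sparse one. These sets are therefore disjoint, and
\[
1\geq\sum_E\Prob(\Phi_E(\mathcal A\cap\mathcal B_E))\geq cN^{1/2}N^{-1/4}\left(\Prob(\mathcal A)-C\epsilon^2-o(1)\right).\qedhere
\]
\end{proof}

Let $\mathcal P$ be the set of pairs $(k,l)$ with $k<l\leq k+a/4+1$. Suppose that $E$ is sparse and \eqref{eq:rigid} holds. Let $\lambda_k$ and $\lambda_l$ be the nearest eigenvalues to the left and to the right of $[E-\eta,E+\eta]$. Then $(k,l)\in\mathcal P$. Since $\sigma>1/2$ on this interval,
\begin{equation}\label{eq:stretch}
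\delta_l-\delta_k\geq\tfrac34a-1 .
\end{equation}
We fix $\epsilon$ so small that, for large $N$, such a pair exists with probability at least $3/4$.

Let $e=a/100$, and suppose that $\max_j|\delta_j-g_j|\leq e$ with probability greater than $2/3$. For $(k,l)\in\mathcal P$, Theorem \ref{th:main} with $p=1$ and Lemma \ref{le:incr} give $\E|\delta_l-\delta_k|\leq C\sqrt{\log\log N}$. So for large $N$, $|g_l-g_k|\leq3e$ with probability greater than $1/2$. The mean of a Gaussian is its median, so $|\E(g_l-g_k)|\leq3e$.

The ordering of the eigenvalues says that $\delta_l-\delta_k\geq-(l-k)$. So with probability greater than $2/3$, we have $g_l-g_k\geq-a/4-1-2e$ on all of $\mathcal P$. The vector $2\E g-g$ has the same law as $g$. Hence with probability greater than $2/3$, we also have $g_l-g_k\leq a/4+1+8e$ on all of $\mathcal P$. With probability greater than $1/3$, then, $\delta_l-\delta_k\leq a/4+1+10e$ on all of $\mathcal P$. This contradicts \eqref{eq:stretch}, and proves the theorem with $c=\epsilon/100$. \qed

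\subsection{Decomposing the Gaussian field}

Fix $\kappa\in(0,1/2)$ and let $J$ be the set of integers in $[\kappa N,(1-\kappa)N]$. For $j\in J$ and $1\leq a\leq N$, write $g_j^a=X_{a/N}(\gamma_j)$. By \eqref{eq:cov},
\begin{equation}\label{eq:gincr}
\E(g_j^a-g_k^a)^2=\log(1+|j-k|/a)+O(1).
\end{equation}
For $a\leq a'$, the kernel
\[
K^{a,a'}(j,k)=\sum_{n\geq1}\frac{e^{-2na/N}-e^{-2na'/N}}n\sin n\theta_j\sin n\theta_k
\]
is non-negative definite. Thus $g^a$ has the law of $g^{a'}+Z^{a,a'}$, where $Z^{a,a'}$ is an independent centered Gaussian vector with this covariance. Again by \eqref{eq:cov},
\begin{equation}\label{eq:K}
K^{a,a'}(j,k)=\frac12\log\frac{a'+|j-k|}{a+|j-k|}+O(1),\qquad0\leq K^{a,a'}(j,k)\leq\frac{Ca'^2}{|j-k|^2}.
\end{equation}
We will use two elementary facts about centered Gaussian vectors $(V_1,\dots,V_M)$ with $M\to\infty$.

\begin{itemize}
\item[(U)] If all variances are at most $v$, then $\max_i|V_i|\leq\sqrt{2v\log M}$ with high probability.
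\item[(L)] Suppose that all variances lie in $[v,Cv]$, where $v\to\infty$, and that $\sum_{i'\neq i}|\E V_iV_{i'}|\leq C$ for each $i$. Then $V$ has the law of a vector of independent $N(0,v-C)$ variables plus an independent Gaussian vector. Moreover $\max_iV_i\geq(1-o(1))\sqrt{2v\log M}$ with high probability.
\end{itemize}

Here (U) is the union bound. In (L), the covariance matrix minus $(v-C)$ times the identity is diagonally dominant, which gives the decomposition. The bound on the maximum follows by evaluating $V$ at the index where the first summand is largest.

The variables $X_{\tau_j(\log N)}(\gamma_j)-g_j^\ell$ and $S_N(\gamma_j)-g_j^1$ have bounded variances for $j\in J$. So by (U), we may replace $S_N(\gamma_j)$ by $g_j^1$ in Theorem \ref{th:const}. Likewise, in the coupling of Theorem \ref{th:main} we have with high probability
\begin{equation}\label{eq:bulk}
\max_{j\in J}|c_\beta\delta_j-g_j^\ell|\leq C\ell .
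\end{equation}

\subsection{Proof of Theorem \ref{th:const}}

Let $Z=Z^{1,\ell}$, so that $\E Z_j^2=\frac14\log\log N+O(1)$.

For the lower bound, let $l=\lfloor\ell\rfloor$, and consider $Z_j-Z_{j+l}$ for the multiples $j$ of $2l$ with $j,j+l\in J$. By \eqref{eq:K}, fact (L) applies with $v=\frac12\log\log N-C$. The corresponding increments of $g^\ell$ are uniformly $O(\ell)$, by \eqref{eq:gincr} and (U). So with high probability $g_j^1-g_{j+l}^1\geq(1-o(1))b_N$ for some $j$. On the other hand $\delta_j-\delta_{j+l}\leq l$ always. In any coupling, the error at $j$ or at $j+l$ is then at least $(\frac12-o(1))b_N$.

For the upper bound, \eqref{eq:bulk} alone would leave the error $\max_j|Z_j|$, which is about $b_N/\sqrt2$. To do better, we add to the coarse field a shallow logarithmic bump at each high peak of $Z$. These peaks are rare and randomly placed, so the law of the coarse field hardly changes.

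Fix a small $\epsilon>0$, and let $y=(\frac12+\epsilon)b_N$ and $Q=N^{\epsilon/2}$. Call $j\in J$ a peak if $|Z_j|>y$. Let $\Omega$ be the event that
\begin{itemize}
\item[(a)] $\max_j|Z_j|\leq b_N$, and there are at most $N^{1/2}$ peaks;
\item[(b)] $|Z_j-Z_k|\leq2y$ whenever $|j-k|\leq3Q^2$;
\item[(c)] $|Z_j+Z_k|\leq2y$ whenever $\ell\leq|j-k|\leq3Q^2$.
\end{itemize}
For large $N$, a given index is a peak with probability at most $N^{-1/2-2\epsilon}$. Each variable in (b) and (c) has variance at most $\frac12\log\log N+C$, so it exceeds $2y$ in modulus with probability at most $N^{-1-4\epsilon}$. There are $O(N^{1+\epsilon})$ of them. Hence $\Prob(\Omega)\to1$.

On $\Omega$, any two peaks are either less than $\ell$ apart and of the same sign, or more than $3Q^2$ apart. So the peaks form clusters. Let $\mathcal S$ consist of the index with the largest $|Z_i|$ in each cluster, and let $\mathcal S=\emptyset$ off $\Omega$. Define square summable sequences by
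\[
f_i(n)=\frac2{\log Q}\,\frac{e^{-n/N}-e^{-nQ/N}}{\sqrt n}\sin n\theta_i,\qquad f=\sum_{i\in\mathcal S}a_if_i,
\]
where $a_i=Z_i-y\operatorname{sgn}Z_i$. Adding $f_i$ to the sequence $(Y_n)$ increases $g_j^\ell$ by
\[
\varphi_i(j)=\frac2{\log Q}K^{(1+\ell)/2,(Q+\ell)/2}(i,j).
\]
By \eqref{eq:K}, for large $N$ we have $0\leq\varphi_i(j)\leq\min(1,CQ^2/|i-j|^2)$, and $\varphi_i(j)=1-o(1)$ uniformly for $|i-j|\leq\ell$.

\begin{lemma}\label{le:plant}
On $\Omega$,
\begin{equation}\label{eq:fit}
\max_{j\in J}\Big|Z_j-\sum_{i\in\mathcal S}a_i\varphi_i(j)\Big|\leq y+o(b_N).
\end{equation}
If $Y=(Y_n)$ is independent of $Z$, then the total variation distance between the laws of $Y+f$ and $Y$ tends to zero.
\end{lemma}

\begin{proof}
Fix $j$. The indices $i\in\mathcal S$ with $|i-j|>Q^2$ contribute $O(b_N/Q^2)$ in total. If there is no other $i$, then $j$ is not a peak and we are done. Otherwise there is exactly one, and we may assume that $Z_i>0$. By (b),
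\[
Z_j-a_i\varphi_i(j)\geq Z_i-2y-a_i=-y.
\]
If $Z_j\leq y$, the upper bound is clear. If $Z_j>y$, then $j$ is in the cluster of $i$, and $Z_j-a_i\varphi_i(j)\leq Z_i-(1-o(1))a_i=y+o(b_N)$. This proves \eqref{eq:fit}.

For the second claim we use the second moment method of sparse signal detection, see \cite{is}. The density of $Y+f$ with respect to the law of $Y$ has second moment $\E e^{\langle f,f'\rangle}$, where $(f',\mathcal S')$ is an independent copy of $(f,\mathcal S)$. It is enough to bound this by $1+o(1)$. With $Q_1=(Q+1)/2$, \eqref{eq:K} gives
\[
|\langle f_i,f_k\rangle|=\frac{4\,|K^{1,Q_1}(i,k)-K^{Q_1,Q}(i,k)|}{(\log Q)^2}\leq\frac C{\log N}\min\Big(1,\frac{Q^2}{|i-k|^2}\Big).
\]
As $|a_i|\leq b_N$, it follows that $\langle f,f'\rangle\leq\sum_{i\in\mathcal S}u_i$, where
\[
u_i=C\log\log N\sum_{k\in\mathcal S'}\min\Big(1,\frac{Q^2}{|i-k|^2}\Big).
\]
The set $\mathcal S'$ is $3Q^2$-separated and has at most $N^{1/2}$ elements. So $u_i\leq C\log\log N$ and $\sum_{i\in J}(e^{u_i}-1)\leq N^{1/2}Q(\log N)^C$.

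Let $J_0\subset J$. If $J_0\subset\mathcal S$, then $J_0$ is $3Q^2$-separated and one of the $2^{|J_0|}$ sums $\sum_{i\in J_0}\pm Z_i$ is at least $|J_0|y$. By \eqref{eq:K}, each of these sums has variance at most $|J_0|(\frac14\log\log N+C)$. For large $N$ we thus have $\Prob(J_0\subset\mathcal S)\leq N^{-(1/2+2\epsilon)|J_0|}$ for every $J_0$. Conditionally on $\mathcal S'$,
\[
\E\prod_{i\in\mathcal S}e^{u_i}=\sum_{J_0\subset J}\Prob(J_0\subset\mathcal S)\prod_{i\in J_0}(e^{u_i}-1)\leq\exp\left(N^{-2\epsilon}Q(\log N)^C\right),
\]
and this tends to one.
\end{proof}

Take $Y$ and $Z$ independent, and let $g^\ell$ be built from $Y$. By Lemma \ref{le:plant}, there is a sequence $\tilde Y$ of independent standard Gaussians that equals $Y+f$ with high probability. Couple the eigenvalues to $\tilde Y$ as in Theorem \ref{th:main}. By \eqref{eq:bulk} and \eqref{eq:fit}, with high probability
\[
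\max_{j\in J}|c_\beta\delta_j-(g_j^\ell+Z_j)|\leq(\tfrac12+2\epsilon)b_N.
\]
The vector $g^\ell+Z$ has the law of $g^1$. After enlarging the probability space, it is therefore the vector $g^1$ built from a third sequence of independent standard Gaussians. We use this sequence in the definition of $\mathcal E_N$. Letting $\epsilon$ tend to zero slowly with $N$ completes the proof. \qed

\subsection{Proof of Theorem \ref{th:bk}}

We work in the coupling of Theorem \ref{th:main}. All estimates below hold with high probability, uniformly in the indices involved.

For the upper bound, write $g_j=X_{\tau_j(\log N)}(\gamma_j)$, and set $\delta_j=g_j=0$ for $j=0$ and $j=N+1$. Let $x\in(\gamma_{j-1},\gamma_j]$ and $k=\#\{i:\lambda_i\leq x\}$. Then
\[
\delta_k\leq-h_N(x)\leq\delta_{k+1}+1,\qquad|k-j|\leq|h_N(x)|+1 .
\]
By \eqref{eq:rigid}, $|k-j|\leq C\log N$. By Lemma \ref{le:incr} and (U), $g_{k+1}-g_k=O(\ell)$. So \eqref{eq:sup} gives
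\[
c_\beta(D_N(x)+h_N(x))=g_j-g_k+O(\ell).
\]
There are $O(N\log N)$ pairs with $|k-j|\leq C\log N$. For each of them, Lemma \ref{le:incr} bounds the variance of $g_j-g_k$ by $\frac12\log\log N+C$. By (U),
\[
c_\beta\sup_{-1<x\leq1}|D_N(x)+h_N(x)|\leq(1+o(1))b_N .
\]

For the lower bound, fix a compact interval $I'$ of positive length in the interior of $I$, and take $\kappa$ so small that $G(I')\subset[2\kappa,1-2\kappa]$. If $\gamma_k\in I'$, then $\lambda_k\in I$ by \eqref{eq:rigid}. Evaluating the fields at $\lambda_k$ and using \eqref{eq:bulk}, we find with $j=\lceil k+\delta_k\rceil$ that
\begin{equation}\label{eq:atk}
c_\beta(D_N(\lambda_k)+h_N(\lambda_k))=c_\beta(\delta_j-\delta_k)=g_j^\ell-g_k^\ell+O(\ell).
\end{equation}
On an enlarged space, write $g^\ell=\bar g+Z$, where $\bar g$ has the law of $g^{\log N}$ and $Z=Z^{\ell,\log N}$ is independent of it. Put
\[
k'=k+\lfloor\bar g_k/c_\beta\rfloor .
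\]
By (U), $|Z_k|\leq b_N$ and $|\bar g_k|\leq2\log N$. Thus $|j-k'|\leq Cb_N$ and $|k'-k|\leq C\log N$. By \eqref{eq:gincr}, the increments of $g^\ell$ over distances up to $Cb_N$ have variance $O(\log\log\log N)$, and those of $\bar g$ over distances up to $C\log N$ have bounded variance. By (U), all these increments are $o(b_N)$. The right side of \eqref{eq:atk} is therefore
\begin{equation}\label{eq:reduced}
Z_{k'}-Z_k+o(b_N),
\end{equation}
and now the index $k'$ is independent of $Z$.

Fix a small $\epsilon>0$, and let $\mathcal K$ be the set of multiples $k$ of $\lceil N^\epsilon\rceil$ with $\gamma_k\in I'$. The vector $\bar g$ has $Z^{\log N,N^\epsilon}$ as an independent summand. So by \eqref{eq:K} and (L), $(\bar g_k)_{k\in\mathcal K}$ has the law of a vector of independent $N(0,\frac\epsilon4\log N)$ variables plus an independent vector. Given the latter, the events $|\bar g_k|\geq(\log N)^{1-\epsilon}$ are independent, and each has probability at least $\exp(-C(\log N)^{1-2\epsilon})=N^{-o(1)}$. Hence at least $N^{1-2\epsilon}$ of them occur.

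Condition on $\bar g$, and keep only these $k$. For them $c(\log N)^{1-\epsilon}\leq|k'-k|\leq C\log N$. By \eqref{eq:K}, the variables $Z_{k'}-Z_k$ satisfy the assumptions of (L) with $v=(\frac12-\epsilon)\log\log N-C$. Their maximum is thus at least $(1-2\epsilon-o(1))b_N$. Since $\epsilon$ is arbitrary, \eqref{eq:atk} and \eqref{eq:reduced} give the matching lower bound. \qed

\begin{thebibliography}{99}

\bibitem{agz} G. W. Anderson, A. Guionnet and O. Zeitouni. \emph{An introduction to random matrices}. Cambridge University Press, 2010.

\bibitem{bahadur} R. R. Bahadur. A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37 (1966).

\bibitem{bourgade} P. Bourgade. Extreme gaps between eigenvalues of Wigner matrices. \emph{J. Eur. Math. Soc.} 24 (2022). arXiv:1812.10376.

\bibitem{blz} P. Bourgade, P. Lopatto and O. Zeitouni. Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices. arXiv:2312.13335.

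\bibitem{bmp} P. Bourgade, K. Mody and M. Pain. Optimal local law and central limit theorem for $\beta$-ensembles. \emph{Comm. Math. Phys.} 390 (2022).

\bibitem{ck} E. Carlen and P. Kr\'ee. $L^p$ estimates on iterated stochastic integrals. \emph{Ann. Probab.} 19 (1991).

\bibitem{cepa} E. C\'epa. \'Equations diff\'erentielles stochastiques multivoques. \emph{S\'eminaire de Probabilit\'es XXIX}, Springer, 1995.

\bibitem{cl} E. C\'epa and D. L\'epingle. Diffusing particles with electrostatic repulsion. \emph{Probab. Theory Related Fields} 107 (1997).

\bibitem{cflw} T. Claeys, B. Fahs, G. Lambert and C. Webb. How much can the eigenvalues of a random Hermitian matrix fluctuate? \emph{Duke Math. J.} 170 (2021). arXiv:1906.01561.

\bibitem{cr} M. Cs\"org\H{o} and P. R\'ev\'esz. Strong approximations of the quantile process. \emph{Ann. Statist.} 6 (1978).

\bibitem{drz} J. Ding, R. Roy and O. Zeitouni. Convergence of the centered maximum of log-correlated Gaussian fields. \emph{Ann. Probab.} 45 (2017).

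\bibitem{gustavsson} J. Gustavsson. Gaussian fluctuations of eigenvalues in the GUE. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 41 (2005). arXiv:math/0401076.

\bibitem{hl} J. Huang and B. Landon. Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. \emph{Probab. Theory Related Fields} 175 (2019).

\bibitem{is} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric goodness-of-fit testing under Gaussian models}. Springer, 2003.

\bibitem{johansson} K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.} 91 (1998).

\bibitem{kiefer} J. Kiefer. Deviations between the sample quantile process and the sample df. In \emph{Nonparametric techniques in statistical inference}, Cambridge University Press, 1970.

\bibitem{kmt} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975).

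\bibitem{llw} G. Lambert, M. Ledoux and C. Webb. Quantitative normal approximation of linear statistics of $\beta$-ensembles. \emph{Ann. Probab.} 47 (2019).

\bibitem{lp1} G. Lambert and E. Paquette. Strong approximation of Gaussian $\beta$ ensemble characteristic polynomials: the hyperbolic regime. \emph{Ann. Appl. Probab.} 33 (2023).

\bibitem{lp2} G. Lambert and E. Paquette. Bulk asymptotics of the Gaussian $\beta$-ensemble characteristic polynomial. Preprint, 2025.

\bibitem{spohn} H. Spohn. Interacting Brownian particles: a study of Dyson's model. In \emph{Hydrodynamic behavior and interacting particle systems}, Springer, 1987.

\bibitem{tao} T. Tao. On the distribution of eigenvalues of GUE and its minors at fixed index. arXiv:2412.10889.

\bibitem{webb} C. Webb. Global spectral fluctuations in the Gaussian Unitary Ensemble. arXiv:1510.05867.

\end{thebibliography}

\end{document}
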